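# On the long-run geometry of non-expansive hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of hybrid systems that satisfy the infinitesimal contraction conditions of Burden, Libby, and Coogan with rate zero. We work on a compact, locally convex invariant region, with transverse guards, a continuous flow, a bounded reset rate, and an intrinsic distance that is a metric. If the system is time-invariant and the norm in each mode is strictly convex, every trajectory converges to a linear motion on a bundle of convex sets over a closed flat manifold. The hybrid quotient space is then either contractible, in which case resets stop, or homotopy equivalent to a closed flat manifold with positive first Betti number, in which case they persist. Every such manifold occurs. Flatness fails for polyhedral norms, but the quotient remains aspherical. For either kind of norm, a time-periodic system with simply connected quotient has a trajectory of the same period.

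## I. Introduction

Non-expansive systems are those in which two trajectories never move apart. They are the borderline case of contraction analysis [2], and they arise whenever a conserved quantity or a free phase prevents trajectories from merging. For a time-invariant differential equation on $\mathbb R^n$ this case is well understood. One bounded trajectory forces an equilibrium [3]. If in addition the norm is strictly convex, Duvall and Sontag [4] showed that trajectories approach a convex set on which the flow is linear.

Burden, Libby, and Coogan [1] extended infinitesimal contraction analysis to hybrid systems. They give each mode its own norm, bound the matrix measures of the Jacobians by a rate $c$, and bound the saltation matrices by one. They conclude that an intrinsic distance, defined on the space obtained by gluing each guard point to its reset image, grows at most like $e^{ct}$. Their applications to traffic and mechanics use $c=0$, where this bound does not say what trajectories eventually do. The results for differential equations do not carry over, since a timer that resets to zero is non-expansive and has no equilibrium.

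This paper asks: *which long-run motions, and which quotient spaces, are compatible with these conditions when $c=0$?* There may be any number of modes, of different dimensions, joined by nonlinear and non-injective resets, so one might expect few restrictions. Under Assumptions 1 and 2 below, the restrictions are severe.

- For time-invariant systems with strictly convex norms, the attractor is a bundle of convex sets over a closed flat manifold, and the motion on it is a uniform drift combined with a rotation (Theorem 1 in Section IV).
- In the same setting, the possible homotopy types of the quotient are exactly the point and the closed flat manifolds with positive first Betti number (Theorem 3 in Section VI). Modes of dimension at most three give exactly thirteen types, however many modes there are.
- If each norm is strictly convex or polyhedral, the attractor is aspherical (Theorem 2 in Section IV). A simply connected quotient, as postulated in [1], then forces a time-invariant system to stop resetting and a time-periodic system to have a periodic trajectory.

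The closest earlier result is that of Duvall and Sontag, which corresponds to the case where the flat manifold is a point. For hybrid systems, a different rigidity theorem is known for piecewise-constant vector fields with one Euclidean norm and no jumps [5], and reduction to a smooth subsystem is known near a given periodic orbit [6]. Our description is global and presupposes no periodic orbit or mode sequence. Hybrid quotient spaces are studied in [7], [8], and a hybrid Poincaré–Hopf theorem appears in [9]. We know of no earlier classification under contraction conditions.

The main step is to show that the flow locally factors, without expansion, through a convex subset of a single mode (Proposition 3). To pass from local to global we use standard tools: the developing map, a splitting argument from Cheeger and Gromoll [10], and the theory of geodesic bicombings [11], [12].

## II. Notation

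A map is *non-expansive* if it is 1-Lipschitz. A *geodesic* is a constant-speed shortest path. A norm is *strictly convex* if its unit sphere contains no segment, in which case its geodesics are straight segments. It is *polyhedral* if its unit ball is a polytope. Every weighted $p$-norm, $1\le p\le\infty$, is of one of these two kinds. We write $\|\cdot\|$ for induced norms and $\mu(X)=\lim_{h\downarrow0}(\|I+hX\|-1)/h$ for the matrix measure.

A *closed flat manifold* is the quotient of a Euclidean space by a group of isometries acting freely, properly, and cocompactly. A point counts as one. A space is *aspherical* if its universal cover has trivial homotopy groups. We write $b_1$ for the first Betti number, $\simeq$ for homotopy of maps, and ANR for absolute neighborhood retract.

## III. Preliminaries

### 1) Components and invariant region

A hybrid system has finitely many modes $j$, each with a normed state space $(\mathcal D_j,|\cdot|_j)$ of dimension $n_j$ and a vector field $\mathcal F_j(t,x)$. It has finitely many transitions $e:j\to j'$, each with a guard function $g_e:\mathbb R\times\mathcal D_j\to\mathbb R$ and a reset $\mathcal R_e:\mathbb R\times\mathcal D_j\to\mathcal D_{j'}$.

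We study the system on a nonempty region $\mathcal C=\coprod_j\mathcal C_j$, where $\mathcal C_j\subset\mathbb R\times\mathcal D_j$. The *guard* $\mathcal G$ consists of the points of each $\mathcal C_j$ at which $g_e=0$ for some $e$ leaving $j$. It is partitioned into sets $\mathcal G_e\subset\{g_e=0\}$, and the reset map $\mathcal R$ equals $\mathcal R_e$ on $\mathcal G_e$. The closures of the sets $\mathcal G_e$ may overlap. Time slices are written $\mathcal C(t)$ and $\mathcal G(t)$.

**Assumption 1** (components).

- **1.1** (smoothness and periodicity) The maps $\mathcal F_j,g_e,\mathcal R_e$ are $C^1$, and $\mathcal F_j$ is globally Lipschitz. These maps and the sets $\mathcal C,\mathcal G_e$ have period one in $t$. The part of $\mathcal C$ with $0\le t\le1$ is compact.
- **1.2** (isolated transitions) $\mathcal R(t,\mathcal G(t))\subset\mathcal C(t)\setminus\mathcal G(t)$.
- **1.3** (transversality) For $e$ leaving $j$, we have $g_e\ge0$ on $\mathcal C_j$, and $D_tg_e+D_xg_e\cdot\mathcal F_j<0$ on $\mathcal C_j\cap\{g_e=0\}$.
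- **1.4** (invariance) A solution of $\dot x=\mathcal F_j(t,x)$ that starts in $\mathcal C_j\setminus\mathcal G$ cannot leave $\mathcal C_j$ before meeting $\mathcal G$.
- **1.5** (local convexity) Near each of its points, $\mathcal C_j(t)$ is the image of a convex set under a $C^1$ diffeomorphism. Near each non-guard point that a trajectory reaches by flowing for a positive time, $\mathcal C_j(t)$ is convex.

The system is *time-invariant* if none of these data depend on $t$.

*Remark 1 (convexity).* Condition 1.5 holds for convex regions. Its second sentence also holds for regions whose trajectories immediately enter the interior. Some such condition is needed: with $\mathcal F=0$ and no guards, any smooth compact connected domain would otherwise qualify.

### 2) Flow and intrinsic distance

Let $\phi(t,s,\xi)\in\mathcal C(t)\setminus\mathcal G(t)$ be the right-continuous trajectory started from $\xi\in\mathcal C(s)$, with an immediate reset if $\xi\in\mathcal G(s)$. Let $\sim_t$ be the equivalence relation on $\mathcal C(t)$ generated by $x\sim_t\mathcal R(t,x)$, and let $\pi_t:\mathcal C(t)\to\mathcal M_t$ be the quotient map. Each class contains exactly one non-guard point, and equivalent states have the same trajectory.

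A *chain* is a finite sequence of Lipschitz paths in $\mathcal C(t)$, each ending at a point equivalent to the start of the next. As in [1], [8], the *intrinsic distance* $d_t$ is the infimum of the lengths of chains, with each path measured in the norm of its mode.

**Assumption 2** (flow).

- **2.1** (bounded reset rate) The number of resets in a time interval of length one is bounded uniformly over all trajectories.
- **2.2** (continuity) If $\xi_n\to\xi$ in $\mathcal C(s)$, $s\le t_n\to t$, and $\phi(t_n,s,\xi_n)\to z$, then $z\sim_t\phi(t,s,\xi)$.
- **2.3** (distance) Each $d_t$ is a finite metric on $\mathcal M_t$.

*Remark 2 (relation to [1]).* The main additions to the setting of [1] are periodicity, compactness, local convexity, and the uniformity in 2.1. Our region also stops at the surface of the guard, which is as far as flowing trajectories go. We do not assume simple connectivity or the condition on support sets of paths in [1].

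By the first sentence of 1.5,
$$d_t(\pi_tx,\pi_ty)\le(1+o(1))\,|x-y|_j\qquad\text{as }y\to x\text{ in }\mathcal C_j(t).\tag{1}$$
Hence $\pi_t$ is continuous, and $\mathcal M_t$ is a compact length space with the quotient topology.

The saltation matrix of a transition $e:j\to j'$ is
$$\Xi_e=D_x\mathcal R_e+\frac{\big(\mathcal F_{j'}(t,\mathcal R_e)-D_x\mathcal R_e\cdot\mathcal F_j-D_t\mathcal R_e\big)\,D_xg_e}{D_tg_e+D_xg_e\cdot\mathcal F_j}.$$
By a *non-expansive hybrid system* we mean one that satisfies Assumptions 1 and 2 and the conditions of [1, Thm. 1] with $c=0$:
$$\mu_j(D_x\mathcal F_j)\le0\ \text{ on }\mathcal C_j\setminus\mathcal G,\qquad\|\Xi_e\|\le1\ \text{ on }\mathcal G_e.\tag{2}$$
The rest of this section concerns such a system, with arbitrary norms. We begin with a pointwise form of [1, Thm. 1].

**Proposition 1.** *Let $s\le t$ and $\xi_n\to\xi$ in $\mathcal C_j(s)$. Along a subsequence, the states $\phi(t,s,\xi_n)$ lie in one mode $k$, and there is $z\in\mathcal C_k(t)$ with $z\sim_t\phi(t,s,\xi)$ and*
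$$|\phi(t,s,\xi_n)-z|_k\le(1+o(1))\,|\xi_n-\xi|_j.\tag{3}$$
*The induced map $\mathcal M_s\to\mathcal M_t$ is non-expansive.*

*Proof.* By 2.1 we may pass to a subsequence whose trajectories use the same transitions $e_1,\dots,e_m$ on $[s,t]$, at times that converge. The pre-reset states then converge to points of $\mathcal C\cap\{g_{e_i}=0\}$, where 1.3 applies.

Apply the implicit function theorem successively to the equations $g_{e_i}=0$, allowing flow segments of zero or negative duration. This gives $C^1$ transition times on a neighborhood of $\xi$ in $\mathcal D_j$, and they agree with the true times at $\xi_n$ for large $n$. Composing the corresponding flows and resets gives a $C^1$ map $\Phi$ with $\Phi(\xi_n)=\phi(t,s,\xi_n)$.

By the chain rule, $D\Phi(\xi_n)$ is a product of saltation matrices and of fundamental matrices of the variational equation along the true trajectory [1, Prop. 2]. Each factor has norm at most one, by (2) and Coppel's inequality. Hence $\|D\Phi(\xi)\|\le1$, and (3) holds with $z=\Phi(\xi)$. By 2.2, $z\sim_t\phi(t,s,\xi)$.

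By (1) and (3), the map $\pi_t\phi(t,s,\cdot)$ has pointwise Lipschitz constant at most one everywhere. It therefore does not lengthen Lipschitz paths. Applying it to chains proves the last claim. ∎

Write $(\mathcal M,d)=(\mathcal M_0,d_0)$. From now on trajectories start at time zero. States that are close in $\mathcal M$ may lie in different modes, but the next result shows that this discrepancy is confined to times near resets.

**Proposition 2.** *Let $x_n\to x$ in $\mathcal M$, with trajectories $\chi_n$ and $\chi$.*

1. *Suppose $\chi$ has no reset in $[t_1,t_2]$, where $0<t_1\le t_2$. Then for large $n$ neither does $\chi_n$, and $\chi_n\to\chi$ uniformly on $[t_1,t_2]$ within the same mode.*
2. *If $\chi$ resets at time $\theta>0$, then for large $n$ the trajectory $\chi_n$ resets at a time $\theta_n$, with $\theta_n\to\theta$.*

*Proof.* We first note a consequence of transversality. The solution of $\mathcal F_j$ through a guard point enters $\{g_e<0\}$ immediately, for some $e$. Nearby solutions enter that set too, so by 1.3 and 1.4 they meet $\mathcal G$ first. Thus, for every $\delta>0$, there is a neighborhood of $\mathcal G$ in $\mathcal C$ from which a reset occurs within time $\delta$.

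For part 1 it suffices to argue along subsequences, so we may assume that representatives of $x_n$ converge to a representative of $x$. Choose $0<t_0<t'<t_1$ so that $\chi$ has no reset in $[t_0,t_2]$.

Suppose that, for some $\eta>0$ and infinitely many $n$, the state $\chi_n(s)$ avoids the $\eta$-ball about $\chi(s)$ for all $s\in[t_0,t']$. By 2.2, every limit point $(s,z)$ of these pieces of trajectory satisfies $z\sim_s\chi(s)$ and $z\ne\chi(s)$. So it lies in $\mathcal G$. By compactness, for any $\delta$ and large such $n$, the trajectory $\chi_n$ resets in $(s,s+\delta]$ for every $s\in[t_0,t']$. For small $\delta$ this contradicts 2.1.

Hence there are $s_n\in[t_0,t']$ such that $\chi_n(s_n)$ is in the mode of $\chi$ and $\chi_n(s_n)-\chi(s_n)\to0$. The graph of $\chi$ over $[t_0,t_2]$ is compact and misses the closed set $\mathcal G$. Continuous dependence for $\mathcal F_j$ now gives part 1.

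For part 2, apply part 1 at a time slightly before $\theta$ and use the first paragraph. ∎

Let $P:\mathcal M\to\mathcal M_1=\mathcal M$ be the period map.

**Proposition 3** (local factorization). *Suppose the trajectory of $x\in\mathcal M$ is in mode $j$ at a time $\sigma\in(0,1)$ at which it does not reset. Then there are a closed ball $B$ about $x$, a compact convex set $K\subset\mathcal D_j$, and non-expansive maps*
$$\alpha=\phi(\sigma,0,\cdot):B\to K,\qquad\beta:K\to\mathcal M,$$
*such that $P=\beta\alpha$ on $B$. Such a time $\sigma$ exists for every $x$.*

*Proof.* By 1.5, the point $\alpha(x)$ has a compact convex neighborhood $K$ in $\mathcal C_j(\sigma)$ that misses the guard. By Proposition 2, $\alpha$ maps an open ball $U$ about $x$, of some radius $4\varepsilon$, into $K$.

Apply Proposition 1 on $[0,\sigma]$ at a point $\xi\in\pi_0^{-1}(U)$. The limit $z$ lies in $K$. It is therefore the non-guard point of its class, namely $\alpha(\pi_0\xi)$. Thus $\alpha\pi_0$ has pointwise Lipschitz constant at most one on $\pi_0^{-1}(U)$, as a map into $(\mathcal D_j,|\cdot|_j)$.

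Let $B$ have radius $\varepsilon$. Nearly minimal chains between points of $B$ stay in $\pi_0^{-1}(U)$, so $\alpha$ is non-expansive on $B$. Put $\beta=\pi_1\phi(1,\sigma,\cdot)$, where $\pi_1$ is the quotient map at time one. This map is non-expansive by Proposition 1 and the convexity of $K$. Finally, $\sigma$ exists by 2.1. ∎

### 3) The attractor

Define the *attractor* $\mathcal A=\bigcap_nP^n(\mathcal M)$. In the time-invariant case, write $\phi_t$ for the semiflow on $\mathcal M$. It is continuous by 2.2, and $P=\phi_1$.

**Proposition 4.**

1. *$P$ is an isometry of $\mathcal A$ onto itself. Some sequence $P^{n_i}$, with $n_i\to\infty$, converges uniformly to a non-expansive retraction $r:\mathcal M\to\mathcal A$, and $d(P^nx,P^nrx)\to0$ uniformly in $x$.*
2. *$\mathcal A$ is a compact geodesic ANR. For $a\in\mathcal A$, any map $\alpha$ from Proposition 3 is isometric on the ball $B_a=B\cap\mathcal A$. Points $x,y\in B_a$ are joined by geodesics $c_{xy}:[0,1]\to B_a$ satisfying*
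$$d(c_{xy}(\lambda),c_{x'y'}(\lambda))\le(1-\lambda)\,d(x,x')+\lambda\,d(y,y').\tag{4}$$
3. *In the time-invariant case, $\phi_t$ extends on $\mathcal A$ to a one-parameter group of isometries, and $r$ is a homotopy equivalence.*

*Proof.* Part 1 is classical. Compactness gives $P(\mathcal A)=\mathcal A$, and a non-expansive surjection of a compact metric space onto itself is an isometry [13]. By Arzelà–Ascoli, some sequence $P^{m_i}$ converges uniformly, with $n_i=m_{i+1}-m_i\to\infty$. Then $P^{n_i}\to\mathrm{id}$ on $\mathcal A$, and a subsequence converges on $\mathcal M$ to the required $r$. The quantity $\sup_xd(P^nx,P^nrx)$ is nonincreasing and tends to zero along $n_i$.

For part 2, $\mathcal A$ is geodesic because it is a non-expansive retract of a compact length space. The map
$$\rho=(P|_{\mathcal A})^{-1}r\beta:K\to\mathcal A$$
is non-expansive, and $\rho\alpha=\mathrm{id}$ on $B_a$. So $\alpha$ is isometric on $B_a$, and
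$$c_{xy}(\lambda)=\rho\big((1-\lambda)\alpha x+\lambda\alpha y\big)$$
is a geodesic satisfying (4). Taking $x'=y'=a$ shows that it stays in $B_a$.

The same two maps exhibit each small open ball about $a$ as a retract of a convex set. Thus $\mathcal A$ is locally an ANR, and hence an ANR [14].

For part 3, $\phi_t$ commutes with $P$ and so maps $\mathcal A$ into itself. It is onto because $\phi_t\phi_{n-t}=P^n$ for $n\ge t$, and it is therefore an isometry.

It remains to show $r\simeq\mathrm{id}$. Choose $\varepsilon$ so that every subset of $\mathcal M$ of diameter at most $3\varepsilon$ lies in a ball from Proposition 3. Choose open sets $V_1,\dots,V_k$ of diameter less than $\varepsilon$, and continuous functions $\psi_i:\mathcal M\to[0,1]$ supported in $V_i$, such that the sets $\{\psi_i=1\}$ cover $\mathcal M$. Let $f_0=P^n$ be uniformly within $\varepsilon$ of $r$.

Suppose $f_{i-1}$ is continuous and within $\varepsilon$ of $P^{i-1}r$. The images of $V_i$ under these two maps lie in one ball on which $P=\beta\alpha$. Define
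$$f_i=\beta\big((1-\psi_i)\,\alpha f_{i-1}+\psi_i\,\alpha P^{i-1}r\big)\ \text{ on }V_i,\qquad f_i=Pf_{i-1}\ \text{ elsewhere}.$$
Scaling $\psi_i$ down to zero shows that $f_i\simeq Pf_{i-1}$. Moreover,
$$d(f_ix,P^irx)\le(1-\psi_i(x))\,d(f_{i-1}x,P^{i-1}rx).$$
So the construction continues and ends with $f_k=P^kr$. Hence $P^{n+k}\simeq P^kr$. Since the semiflow gives $P\simeq\mathrm{id}$, we conclude that $r\simeq\mathrm{id}$. ∎

We say that *resets stop* if there is $T$ such that no trajectory resets after time $T$. We say that *resets persist* if there is $T$ such that every trajectory resets in every time interval of length $T$.

**Proposition 5.** *Either resets stop or resets persist. If they stop, trajectories in $\mathcal A$ have no reset at any positive time.*

*Proof.* Let $\mathcal A_0$ be the set of points of $\mathcal A$ whose trajectories have no reset at positive times. It is $P$-invariant, and it is closed by Proposition 2.

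By the same proposition and compactness, there is $\varepsilon>0$ such that trajectories starting within $\varepsilon$ of $\mathcal A_0$ have no reset in $[1,2]$. This neighborhood is $P$-invariant, so they have no reset in $[1,\infty)$. If $x\in\mathcal A$ lies in the neighborhood, then $P^nx\in\mathcal A_0$ for $n\ge1$, and so $x=\lim P^{n_i}x\in\mathcal A_0$. Thus $\mathcal A_0$ is open and closed in the connected set $\mathcal A$.

The sets $P^n(\mathcal M)$ eventually lie in any given neighborhood of $\mathcal A$. If $\mathcal A_0=\mathcal A$, resets therefore stop. If $\mathcal A_0=\emptyset$, Proposition 2 and compactness give $\tau$ such that every trajectory starting near $\mathcal A$ resets in $(0,\tau)$. Then there is $n_0$ such that every trajectory resets in $(n,n+\tau)$ for all $n\ge n_0$, and resets persist. ∎

In the time-invariant case, a point fixed by all $\phi_t$ is an equilibrium. Indeed, its non-guard representative flows for a short time outside the guard, where $\pi_0$ is injective, so the vector field vanishes there. By Proposition 5, one such point makes resets stop.

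## IV. Main result

We now assemble the local charts of Proposition 4 into a global model of the attractor.

**Theorem 1.** *Consider a time-invariant hybrid system satisfying Assumptions 1 and 2 and conditions (2), with a strictly convex norm in each mode. There are Euclidean spaces $L$ and $W$, a compact convex set $Q\subset W$ containing $0$, a closed flat manifold $\Sigma=L/\Gamma$, and an orthogonal action of $\Gamma$ on $W$ preserving $Q$, such that the following hold.*

1. *The attractor $\mathcal A$ is isometric to $(L\times Q)/\Gamma$, for a suitable $\Gamma$-invariant norm on $L\times W$. Its flow lifts to*
$$(y,q)\mapsto(y+tv,\ e^{tS}q),\tag{5}$$
*with $v\in L$ and $S$ skew-symmetric. Every trajectory converges in the intrinsic distance to a trajectory in $\mathcal A$.*
2. *The quotient $\mathcal M$ is homotopy equivalent to $\Sigma$, and $\dim L+\dim W\le n_j$ for every mode $j$ visited by a trajectory in $\mathcal A$.*
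3. *Exactly one of the following occurs:*
   - *$\Sigma$ is a point, there is an equilibrium, and resets stop;*
   - *$v\ne0$, $b_1(\Sigma)\ge1$, and resets persist.*

*Proof.* **Step 1: local models.** For $x,y\in B_a$, the curve $\alpha c_{xy}$ is a geodesic of a strictly convex normed space. It is therefore the segment from $\alpha x$ to $\alpha y$. So $\alpha$ is an isometry of $B_a$ onto a convex set.

**Step 2: development.** An isometric map from a convex set into a strictly convex normed space preserves midpoints. It is thus affine, and it extends uniquely to an affine isometric map on the affine hull. Also, a nonempty relatively open subset of a convex set has the same affine hull as the whole set.

It follows that each transition between the charts of Step 1, restricted to open balls, is locally the restriction of a unique affine isometry between their hulls. Since $\mathcal A$ is connected, all the hulls are isometric to one strictly convex normed space $E$. A chart is available in every mode visited by a trajectory in $\mathcal A$, so $\dim E\le n_j$ for those modes.

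Let $\widetilde{\mathcal A}$ be the universal cover, with the lifted length metric, and let $\Gamma$ be its deck group. Continuing one chart along paths gives a developing map $\widetilde{\mathcal A}\to E$ that is locally an isometric embedding.

The cover is complete and locally compact, hence geodesic. A geodesic develops to a locally straight curve, that is, to a segment of the same length. So the developing map is an isometry onto a closed convex set $\Omega$ whose affine hull is $E$. Every isometry of $\Omega$ extends to an affine isometry of $E$.

**Step 3: splitting.** The linear isometries of $E$ form a compact group, so we may fix an inner product that they preserve. Let $L$ be the space of directions of lines contained in $\Omega$, and let $W=L^\perp$. Then $\Omega=L\times Q$, where $Q\subset W$ is closed, convex, and contains no line. Each isometry of $\Omega$ splits into Euclidean isometries of the two factors.

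The group $\Gamma$ acts cocompactly on $\Omega$, hence on $Q$. Suppose $Q$ were unbounded. It would then contain a ray. Move points far out on this ray into a fixed compact set by elements of $\Gamma$. A subsequence of the moved rays converges to a line in $Q$, which is a contradiction.

So $Q$ is compact. Place the origin of $W$ at its centroid. Every isometry of $\Omega$ then acts orthogonally on $W$ and preserves $L\times\{0\}$. The action of $\Gamma$ on this closed invariant subset is free, proper, and cocompact. Hence $\Sigma=L/\Gamma$ is a closed flat manifold.

The maps $(y,q)\mapsto(y,\lambda q)$, $0\le\lambda\le1$, give a deformation retraction of $\mathcal A$ onto $\Sigma$. With Proposition 4, this proves part 2.

**Step 4: the flow.** The flow on $\mathcal A$ lifts to a continuous one-parameter group of isometries of $\Omega$ that commutes with $\Gamma$. On $W$ it has the form $e^{tS}$.

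On $L$, the distance by which a point is displaced at time $t$ is $\Gamma$-invariant, and hence bounded. An affine map with bounded displacement is a translation. This gives (5), and commutation shows that the linear parts of $\Gamma$ fix $v$. Convergence of trajectories follows from Propositions 1 and 4. This proves part 1.

**Step 5: the alternative.** Suppose resets persist. Then there is no equilibrium, so $v\ne0$. The form $\langle v,dy\rangle$ descends to a closed, nowhere vanishing one-form on $\Sigma$. Such a form on a closed manifold is not exact, so $b_1(\Sigma)\ge1$.

Suppose instead that resets stop. By Proposition 5 we may take $\sigma=1/2$ at every point of $\mathcal A$. Then $\alpha=\phi(1/2,0,\cdot)$ is a locally isometric map from all of $\mathcal A$ into a single mode. As in Step 2, it takes geodesics to segments, so $\mathcal A$ is isometric to a convex set. Thus $\Gamma$ is trivial, $L=\{0\}$, and the point $\Sigma$ is an equilibrium. ∎

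**Example 1.** Take $2^n$ copies of $[0,1]^n$ with the Euclidean norm, indexed by sign vectors $j$. Let $\dot x_i=j_iv_i$ with $v_i>0$, and flip $j_i$ whenever $x_i$ reaches the end of its interval. Let $\mathcal R_e$ be the reflection in the faces that are hit, which fixes the state on $\mathcal G_e$. Each saltation matrix is then orthogonal. Here $\mathcal M=\Sigma$ is the $n$-torus and $Q$ is a point. For $n\ge2$ and rationally independent $v_i$, mode sequences are aperiodic and dwell times have no positive lower bound. ∎

Theorem 1 yields a test that does not involve the values of the reset maps.

**Corollary 1.** *Under the hypotheses of Theorem 1, if resets persist, then some trajectory has constant nonzero velocity between consecutive resets. Consequently, suppose every directed cycle of transitions contains a mode in which $D\mathcal F_j\cdot\mathcal F_j\ne0$ wherever $\mathcal F_j\ne0$. Then there is an equilibrium and resets stop.*

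*Proof.* Suppose resets persist, and let $\chi$ be the trajectory of a point $a\in\Sigma$. By (5), $h\mapsto\phi_ha$ is a nonconstant local geodesic. If $\sigma\in(0,1)$ is not a reset time, then $\chi(\sigma+h)=\alpha(\phi_ha)$ for small $|h|$. This is a straight segment traversed at constant nonzero speed. Time-invariance extends the conclusion to all positive non-reset times.

Along $\chi$ we therefore have $\mathcal F_j\ne0$ and $D\mathcal F_j\cdot\mathcal F_j=0$. Since $\chi$ resets infinitely often, it traverses a directed cycle, spending positive time in each of its modes. This proves the second claim. ∎

We now turn to other norms, including the 1-norm used for traffic in [1].

**Theorem 2.** *Consider a hybrid system satisfying Assumptions 1 and 2 and conditions (2).*

1. *Suppose it is time-invariant, with arbitrary norms. If $\mathcal M$ has nonzero Euler characteristic, then there is an equilibrium and resets stop.*
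2. *Suppose each norm is strictly convex or polyhedral. Then $\mathcal A$ is aspherical. If the fundamental group of $\mathcal M$ is finite, then $\mathcal A$ is contractible.*

*In particular, for a time-invariant system with norms as in part 2, $\mathcal M$ is aspherical, and resets can persist only if its fundamental group is infinite.*

*Proof.* We use the Lefschetz theorem: a self-map of a compact ANR with nonzero Lefschetz number has a fixed point [15].

In part 1, $\mathcal A$ is a compact ANR with the same Euler characteristic as $\mathcal M$, and each $\phi_t|_{\mathcal A}$ is homotopic to the identity. So the fixed sets of the maps $\phi_{2^{-k}}|_{\mathcal A}$ are nonempty, compact, and nested. A point of their intersection is an equilibrium.

For part 2, a *bicombing* is a choice of geodesic for each ordered pair of points. It is *conical* if it satisfies (4). It is *convex* if the distance between any two chosen geodesics is a convex function of the parameter. It is *consistent* if subsegments of chosen geodesics are chosen. We use three published results.

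- (a) A compact metric space with a conical bicombing has a convex one [11, Thm. 1.1].
- (b) On a space of finite combinatorial dimension, a convex bicombing is unique and consistent. This class includes all subsets of finite-dimensional polyhedral normed spaces [11, Thm. 1.2 and Sec. 4].
- (c) A complete connected metric space with consistent convex bicombings on small balls, agreeing on overlaps, has contractible universal cover [12, Lem. 2.4 and Cor. 2.6].

By Proposition 4 and (a), each $B_a$ has a convex bicombing. By convexity it restricts to every ball of $\mathcal A$ contained in $B_a$. On each such ball it is unique and consistent: use (b) if the chart norm is polyhedral, and uniqueness of geodesics if it is strictly convex.

We patch these bicombings as in [12, Cor. 3.7]. Write $3\varepsilon_a$ for the radius of $B_a$. If the balls of radii $\varepsilon_a\ge\varepsilon_b$ about $a$ and $b$ meet, then both lie in $B_a$, so their bicombings agree by uniqueness. By (c), $\widetilde{\mathcal A}$ is contractible.

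Since $\mathcal A$ is a retract of $\mathcal M$, its fundamental group embeds in that of $\mathcal M$. If the latter is finite, then $\widetilde{\mathcal A}$ is a compact contractible ANR. Every deck transformation then has a fixed point and is the identity. So $\mathcal A$ is contractible.

The last sentence of the theorem follows from parts 1 and 2 and Proposition 4. ∎

**Example 2.** This example shows that Theorem 1 fails for the 1-norm. Take one mode, with
$$\mathcal C=\{(x,\tau)\in[0,\infty)^3\times\mathbb R:\ |x|_1+|\tau|\le1\},\qquad\mathcal F=(0,1),\qquad g=1-x_1-x_2-x_3-\tau.$$
Let $u_1,u_2,u_3$ be the coordinate vectors and $Y$ the union of the segments $[0,u_i]$. The formula $p(x)_i=\max\{0,2x_i-|x|_1\}$ defines a retraction onto $Y$. On the guard, set
$$\mathcal R(x,\tau)=\begin{cases}(p(x),\tau),&x\notin Y,\\((1-x_i)u_i,\ \tau-1),&x=x_iu_i\ne0,\\(0,\tau-2),&x=0.\end{cases}$$
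This reset has finitely many affine pieces. The linear part of each fixes $\mathcal F$ and has induced 1-norm one, so (2) holds. Assumption 1 is immediate.

After its first reset, a trajectory stays in $Z=\mathcal C\cap\{x\in Y\}$. There, two consecutive dwell times after the next reset sum to at least 2, which gives 2.1.

Join the three tips of $Y$ to obtain a graph $\Theta$ with two vertices and three edges. Let $f:\Theta\to\Theta$ reverse each edge, and let
$$N=(\Theta\times\mathbb R)/\big((y,\tau)\sim(fy,\tau-1)\big).$$
The points of $Z\setminus\mathcal G$ represent each point of $N$ exactly once. The function $h=\min\{g,\ |x|_1-|p(x)|_1\}$ vanishes exactly on $\mathcal G\cup Z$. Hence the Lipschitz map
$$(x,\tau)\mapsto\big([p(x),\tau],\ h,\ hx,\ h\tau\big)\in N\times\mathbb R^5$$
has the reset classes as its fibers. This gives 2.3. Its value after flowing for time $t$ is obtained by replacing $\tau$ with $\tau+t$ and $g$ with $\max\{g-t,0\}$. That value is continuous in $(t,x,\tau)$, which gives 2.2.

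The attractor is homeomorphic to $N$, whose fundamental group contains a free group of rank two. Fundamental groups of closed flat manifolds are virtually abelian [17], so $\mathcal M$ is not homotopy equivalent to one. ∎

*Remark 3 (summary of main result).* For time-invariant systems, the strength of the conclusion depends on the norms. For all norms, resets either stop for every trajectory or persist for every trajectory. For strictly convex or polyhedral norms, persistence requires an infinite fundamental group. For strictly convex norms, persistence means uniform drift along a flat manifold.

## V. Applications

### A. Spring–mass modes

Consider a time-invariant system whose modes are linear mechanical models
$$M_j\ddot q+C_j\dot q+K_jq=b_j,\qquad M_j>0,\quad K_j>0.$$
Energy norms are strictly convex, and the Jacobian in each mode is invertible. If Assumptions 1 and 2 and conditions (2) hold, Corollary 1 shows that there is an equilibrium and that resets stop.

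No damping is needed for this conclusion, and the resets need not be passive. Thus a self-sustained oscillator built from such modes, for instance a clock driven by an escapement, cannot satisfy these hypotheses for any choice of strictly convex norms.

### B. Steady rotation

The steady spin $\dot X=X\hat\omega$ on $SO(3)$, with $\hat\omega$ a constant skew-symmetric matrix, preserves a bi-invariant Riemannian distance. One might try to certify this with (2) by cutting $SO(3)$ into many small charts and freezing the metric in each.

Theorem 2 shows that this cannot succeed, because $SO(3)$ is not aspherical. No time-invariant model satisfying Assumptions 1 and 2, with quotient homotopy equivalent to $SO(3)$, meets (2) in strictly convex or polyhedral norms. This holds for any number of modes and any coordinates. The same is true of spheres of dimension at least two. At rate zero, therefore, refining the modes is no substitute for a state-dependent metric.

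### C. Periodic inputs

When $c<0$, the contraction mapping principle supplies a periodic response to a periodic input. When $c=0$ that argument is unavailable. Simple connectivity does not suffice for general non-expansive maps, as the antipodal map of the two-sphere shows. It does suffice here.

**Corollary 2.** *Suppose Assumptions 1 and 2 and conditions (2) hold, each norm is strictly convex or polyhedral, and $\mathcal M$ has finite fundamental group. Then there is a trajectory of period one. Moreover:*

1. *If all norms are strictly convex, then $\mathcal A$ is isometric to a compact convex set on which $P$ acts as a linear isometry.*
2. *If all norms are polyhedral, there is an integer $k\ge1$ such that every trajectory converges, in the intrinsic distance, to a trajectory of period $k$. In the time-invariant case every trajectory converges to an equilibrium.*

*Proof.* By Theorem 2, $\mathcal A$ is a compact contractible ANR, so $P$ has a fixed point in it. Steps 1–3 in the proof of Theorem 1 describe $\mathcal A$ and its isometries without using time-invariance. With $\Gamma$ trivial they give part 1.

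For part 2 we use the following theorem [16, Ch. 4]. For each polyhedral norm there is an integer $m\ge1$ such that, for every non-expansive self-map $f$ of a compact subset, all sequences $(f^{mn}x)_n$ converge. If $f$ is an isometry, it follows that $f^m=\mathrm{id}$.

Choose one $m$ for all modes. Choose $\varepsilon$ so that every closed $\varepsilon$-ball of $\mathcal A$ embeds isometrically in a mode. If $P^n$ fixes $a\in\mathcal A$, it preserves the $\varepsilon$-ball about $a$, and so $P^{nm}$ fixes that ball pointwise. Start from the fixed point of $P$ and proceed along geodesics. This gives $P^k=\mathrm{id}$ on $\mathcal A$, with $k=m^l$ and $l=\lceil\operatorname{diam}\mathcal A/\varepsilon\rceil$. Convergence follows from Propositions 1 and 4.

In the time-invariant case, start from the equilibrium given by Theorem 2. The same argument applies to every $\phi_h$, with the same $k$. So the flow on $\mathcal A$ is trivial. ∎

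## VI. Realization

We now show that Theorem 1 captures every restriction on the homotopy type of the quotient.

**Theorem 3.** *Every closed flat manifold $\Sigma$ with $b_1(\Sigma)\ge1$ is isometric to the quotient of a time-invariant hybrid system satisfying Assumptions 1 and 2 and conditions (2). The modes can be taken to have dimension $\dim\Sigma$, Euclidean norms, and constant vector fields.*

*Consequently, among systems satisfying the hypotheses of Theorem 1 with all $n_j\le n$, the homotopy types of $\mathcal M$ are exactly those of a point and of the closed flat manifolds of dimension at most $n$ with $b_1\ge1$.*

*Proof.* Let $n=\dim\Sigma$. Harmonic one-forms on a closed flat manifold are parallel, so $\Sigma$ has a parallel vector field $v\ne0$.

Triangulate $\Sigma$ by Euclidean simplices, for example by subdividing a Dirichlet tessellation barycentrically. An $(n-1)$-simplex is parallel to $v$ only if its $n$ vertices satisfy a nontrivial polynomial equation. After a small perturbation of the vertices, no such simplex is parallel to $v$.

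Use one mode for each $n$-simplex $\mathcal C_j$, placed isometrically in $\mathbb R^n$, and set $\mathcal F_j=v$. Let the guard be the union of the facets through which $v$ points outward, with affine guard functions. A point $x\in\mathcal C_j$ is then outside the guard exactly when $x+tv$ is interior to $\mathcal C_j$ for small $t>0$. Every point of $\Sigma$ has this property in exactly one simplex.

Reset each guard point to the same point of $\Sigma$, regarded as a state in that simplex. Index the transitions by an outward facet and a target simplex, and let $\mathcal R_e$ be the Euclidean change of coordinates. Assumption 1 holds by construction.

The quotient is $\Sigma$, the intrinsic distance is the flat distance, and the induced flow is that of $v$. This gives 2.2 and 2.3. In the universal cover, a segment of length $|v|$ meets a bounded number of simplices, each in an interval. This gives 2.1.

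Finally, $D\mathcal F_j=0$ and $D\mathcal R_e\cdot\mathcal F_j=\mathcal F_{j'}$. So $\Xi_e=D\mathcal R_e$ is orthogonal, and (2) holds.

A single stationary state realizes the point. The converse is Theorem 1. ∎

*Remark 4 (summary of realization result).* By Bieberbach's theorems, there are finitely many homotopy types of closed flat manifolds in each dimension. There are one, two, and ten in dimensions one, two, and three, and among these only the Hantzsche–Wendt manifold has $b_1=0$ [17, Ch. 3]. For $n=3$ the list in Theorem 3 therefore has thirteen entries: the point, the circle, the torus, the Klein bottle, and nine three-manifolds.

## VII. Discussion

### A. Assumptions 1 and 2

Local convexity and transversality are substantive restrictions. Consider $\ddot q=-q$ on $q\ge0$, with the elastic reset $(q,\dot q)\mapsto(-q,-\dot q)$ at $q=0$, $\dot q<0$. It satisfies (2) in the Euclidean norm, and its nonzero trajectories reset forever along circular arcs. This is consistent with Corollary 1. A half-annulus violates 1.5 along its inner arc, while a half-disk violates 1.3 at the origin.

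For similar reasons, we do not claim that the traffic and mechanical models of [1] satisfy our assumptions in general. Their regions are unbounded, and tangencies can occur, so each input and invariant region must be checked separately.

### B. Other norms

For norms that are neither strictly convex nor polyhedral, we have proved Propositions 1–5 and part 1 of Theorem 2, but not asphericity. Conical bicombings still exist on small balls of the attractor. We do not know how to make them agree on overlaps. We also have not classified the aspherical spaces that arise from polyhedral norms.

## VIII. Conclusion

Under Assumptions 1 and 2, the rate-zero conditions of [1] make a hybrid flow factor locally through a convex subset of one mode. For time-invariant systems with strictly convex norms, this determines the attractor, the motion on it, and the exact list of homotopy types of the quotient. For strictly convex or polyhedral norms, it turns simple connectivity into a criterion for an equilibrium in the time-invariant case and for a periodic response in the time-periodic case.
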